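# A CRITICAL BANDWIDTH FOR THE INFORMATION CARRIED BY KERNEL ESTIMATORS OF SECOND-ORDER PRODUCT DENSITIES

Claude

*Autonomous unpublished manuscript*

Kernel estimators of the product density and of the pair correlation function are usually regarded as carrying second-order information only. We find the bandwidth exponent at which this ceases to be true. A stationary point process in $\mathbb R^d$ with bounded product densities of all orders is sampled in a cube of side $n$. The estimated curve is read on a compact set, with Gaussian noise at an arbitrarily small fixed fraction of its standard error. Let the bandwidth be $n^{-\kappa}$.

If $\kappa<1$ and the process is absolutely regular at a superpolynomial rate, the whole product density curve is contiguous to one computed from independent pairs. Hence no test consistently separates two such processes with the same second factorial moment measure. If $\kappa>1$, readings on sufficiently large sets determine the distribution of the process up to a reflection, among ergodic processes whose product densities grow at most factorially with the order. For motion-invariant processes and $d\ge2$, the same dichotomy holds for the univariate pair correlation estimator, with critical exponent $\kappa=d$.

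*Keywords:* Product density; pair correlation function; kernel estimator; absolute regularity; contiguity; unlabelled distances; rigidity matroid

*AMS subject classifications:* Primary: 60G55, 62M30; Secondary: 62G20, 52C25

## 1. INTRODUCTION

The second-order analysis of a point pattern condenses the data into one curve, a kernel estimate of the product density or of the pair correlation function. The function being estimated does not characterize the process: Baddeley and Silverman [1] gave a non-Poisson process with the second-order structure of a Poisson process. The estimate, however, also has random oscillations, and these might reveal features that its mean does not. We ask what can be inferred consistently from the whole estimated curve.

We first fix notation; see [3] for background. Let $\Psi$ be a simple stationary point process in $\mathbb R^d$ with intensity $0<\lambda<\infty$. Write $\nu_d$ for Lebesgue measure, $b(x,r)$ for a closed ball, and $\omega_d=\nu_d(b(o,1))$. If the $m$th factorial moment measure $\alpha^{(m)}$ has a Lebesgue density, we write this density as $\lambda\varrho^{(m)}(x_2-x_1,\dots,x_m-x_1)$ and call $\varrho^{(m)}$ the $m$th-order product density. For a motion-invariant process, the pair correlation function is given by $g(\|x\|)=\varrho^{(2)}(x)/\lambda$.

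Let $\mathcal F_\Psi(A)$ be the $\sigma$-field generated by the points in $A$, and put $E_s=[-s,s]^d$. The absolute regularity coefficient $\beta(\mathcal X,\mathcal Y)$ of two $\sigma$-fields is the total variation distance between their joint law and the product of its marginals. We use the mixing condition of Heinrich and Liebscher [8] with a rapidly decreasing rate.

**Condition $\beta$.** There is a non-increasing function $\beta_\Psi$, with $t^q\beta_\Psi(t)\to0$ as $t\to\infty$ for every $q>0$, such that
$$
\beta\big(\mathcal F_\Psi(E_s),\mathcal F_\Psi(E_{s+t}^c)\big)\le \max\{1,s/t\}^{d-1}\beta_\Psi(t),\qquad s,t\ge1 .
$$

This condition implies ergodicity. It holds for every process with a finite range of dependence, and for Poisson cluster processes whose cluster radius has all moments; see [8].

For a window of side $n$ and bandwidths with $nb_n\to\infty$, variances and rates of strong convergence of the kernel estimators were obtained in [8]. Later work includes central limit theorems [7] and minimax bounds for second-order characteristics [10]. For time series, Neumann [12] coupled a kernel density estimator with one based on independent data. These results control the size or the distribution of estimation errors. They do not bound the power of arbitrary tests based on the curve.

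A separate literature shows that the exact unlabelled distances of a generic finite configuration determine it up to congruence; see Boutin and Kemper [2], Gortler, Theran and Thurston [6], and Garamvölgyi, Gortler and Jordán [5]. Exceptional configurations are studied in [9]. Much less is known for noisy distances; see the discussion in [4]. In our setting only short distances are recorded, and those from all parts of the window are pooled. Their accuracy may exceed their mean spacing by only an arbitrarily small power of $n$.

Our main goal is to show that these two pictures meet at a single bandwidth exponent. Under the conditions stated below, a curve read with finite accuracy reveals only the second factorial moment measure on one side of this exponent. On the other side it reveals the distribution of $\Psi$ up to a reflection. For the product density, the dividing exponent is that of the standing assumption $nb_n\to\infty$ in [8].

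Section 2 states the results for the product density, and Section 3 those for the pair correlation function. Section 4 gives an expansion for smooth functions of absolutely regular sums. Sections 5 and 6 contain the proofs. The letter $c$ denotes positive constants that do not depend on $n$ and may change from line to line.

## 2. RESULTS

Put $W_n=[0,n]^d$ and $N=n^d$, and let $0<b_n\to0$. Throughout, the kernel $k$ is bounded and measurable, vanishes outside $b(o,R)$, and has integral one. The estimator of $\lambda\varrho^{(2)}$ studied in [8] is
$$
\hat\varrho_n(w)=\frac1{\mu_n}\sum_{x,y\in\Psi}^{\neq}1_{W_n}(x)\,k\Big(\frac{y-x-w}{b_n}\Big),\qquad \mu_n=Nb_n^d. \tag{2.1}
$$
The number $\mu_n$ is the order of the number of pairs contributing to one value of the curve.

A question about the information in a curve requires a finite reading accuracy. With a rectangular kernel, for instance, the jumps of the exact curve locate the individual pair differences whatever the bandwidth. We therefore fix an arbitrary $\varepsilon>0$ and define the *reading* on a compact set $K$ by
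$$
Y_n^K(dw)=\hat\varrho_n(w)\,dw+\varepsilon N^{-1/2}B(dw),\qquad w\in K, \tag{2.2}
$$
where $B$ is Gaussian white noise independent of $\Psi$. Formally, one observes the coordinates of (2.2) in an orthonormal basis of $L^2(K)$. Averaged over a cube of side $b_n$, the noise has standard deviation $\varepsilon\mu_n^{-1/2}$. The standard error of $\hat\varrho_n$ itself has order $\mu_n^{-1/2}$ [8, Theorem 2.1].

We say that the readings on $K$ *separate* two processes if there are tests based on $Y_n^K$ whose two error probabilities tend to zero. Sequences of laws $P_n,P_n'$ are *mutually contiguous* if, for all events $A_n$, the relation $P_n(A_n)\to0$ is equivalent to $P'_n(A_n)\to0$. Contiguity excludes separation.

**Condition $\mathcal P$.** For every $m\ge2$, the product density $\varrho^{(m)}$ exists and is bounded.

**Condition $\mathcal P^*$.** In addition, $\varrho^{(m)}\le c^m m!$ for some $c$ and all $m$.

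Let $\Pi$ be the Poisson process of unordered pairs $\{x,y\}$ having the same mean measure as the unordered pairs of $\Psi$. Its reading is defined by (2.1) and (2.2), the sum now running over both orderings of each pair of $\Pi$.

**Theorem 2.1.** *Let $\Psi$ satisfy Conditions $\beta$ and $\mathcal P$, and let $\mu_n\ge N^\eta$ for some $\eta>0$ and all large $n$. Then, for every compact $K$, the readings of $\Psi$ and $\Pi$ on $K$ have mutually contiguous laws.*

*The same holds for the readings of $\Psi$ and $\Psi'$, if $\Psi'$ also satisfies Conditions $\beta$ and $\mathcal P$ and has the same function $\lambda\varrho^{(2)}$ in a neighbourhood of $K$.*

Thus a parameter that can be estimated consistently from $Y_n^K$ throughout this class of processes must be a function of $\lambda\varrho^{(2)}$.

For the opposite regime, write configurations of $m$ points as $u=(u_2,\dots,u_m)\in(\mathbb R^d)^{m-1}$, with $u_1=o$. In Section 5.2 we define an open symmetric set $\mathcal G_m$ of configurations. It depends only on $d$ and $m$, and its complement is a Lebesgue null set.

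**Theorem 2.2.** *Let $\mu_n\le N^{-\eta}$ for some $\eta>0$ and all large $n$. Let $m\ge5$ and $m>1+2/\eta$. Suppose that $F$ is continuous and even, with compact support in*
$$
\{u\in\mathcal G_m:\ u_j-u_i\in\operatorname{int}K\text{ for all }i\ne j\}.
$$
*Then there are statistics $T_n=T_n(Y_n^K)$ such that, for every ergodic $\Psi$ satisfying Condition $\mathcal P$,*
$$
T_n\longrightarrow\lambda\int F(u)\varrho^{(m)}(u)\,du\qquad\text{in probability}. \tag{2.3}
$$

**Corollary 2.1.** *Let $\mu_n\le N^{-\eta}$ for some $\eta>0$ and all large $n$. Let $\Psi$ and $\Psi'$ be ergodic and satisfy Condition $\mathcal P^*$. Unless $\Psi'$ has the law of $\Psi$ or of $-\Psi$, the readings on $b(o,r)$ separate the two processes for all sufficiently large $r$.*

Combining this with Theorem 2.1 gives the threshold.

**Corollary 2.2.** *Let $\Psi$ and $\Psi'$ satisfy Conditions $\beta$ and $\mathcal P^*$ and have the same function $\lambda\varrho^{(2)}$. Suppose that $\Psi'$ has neither the law of $\Psi$ nor that of $-\Psi$, and let $b_n=n^{-\kappa}$.*

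*Case (i): If $0<\kappa<1$, there is no compact set on which the readings separate $\Psi$ and $\Psi'$.*

*Case (ii): If $\kappa>1$, the readings on a sufficiently large ball separate them.*

**Example.** Let $\chi$ be a positive multiple of $1_{b(o,1)}*1_{b(o,1)}$ whose Fourier transform is at most one. Superpose two independent processes. The first is the determinantal process with kernel $\chi(x-y)$; see [15]. The second consists of the points $x$ and $x+v$, where $(x,v)$ runs through a Poisson process of intensity $\frac12\chi(v)^2dx\,dv$.

The second factorial cumulant densities, $-\chi^2$ and $\chi^2$, cancel, so that $g\equiv1$. The superposition is motion-invariant and has a finite range of dependence. It satisfies Condition $\mathcal P^*$, by Hadamard's inequality and because $m$ points have at most $m!$ partial matchings.

For even $m$ and configurations of diameter at most one, the perfect matchings give $\lambda\varrho^{(m)}\ge c^m(m-1)!!$. This exceeds $\lambda^m$ for large $m$. Corollary 2.2 therefore applies to this process and the Poisson process of intensity $\lambda$. By Theorem 2.2, every ball about $o$ works here in Case (ii).

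**Remark 1.** The proof of Theorem 2.2 recovers individual configurations. Apart from $o(N)$ errors in probability, it lists the $m$-tuples in the window whose shape lies in the support of $F$, each up to translation, reflection and an error $O(b_n)$.

**Remark 2.** The critical range $\mu_n=N^{o(1)}$ is not covered. We also make no claim about noise-free histograms.

## 3. KERNEL ESTIMATORS FOR THE PAIR CORRELATION FUNCTION

Now let $d\ge2$, and let all point processes be motion-invariant. With a univariate kernel, the estimator of $\lambda^2g(r)$ in [8] is
$$
\hat g_n(r)=\frac1{d\omega_dr^{d-1}\mu_n}\sum_{x,y\in\Psi}^{\ne}1_{W_n}(x)\,k\Big(\frac{\|y-x\|-r}{b_n}\Big),\qquad\mu_n=Nb_n. \tag{3.1}
$$
Its reading on $K=[r_1,r_2]$, where $0<r_1<r_2<\infty$, is (2.2) with $\hat g_n$ in place of $\hat\varrho_n$. In this section $\mu_n$ is as in (3.1).

**Theorem 3.1.** *Let $\Psi$ satisfy Conditions $\beta$ and $\mathcal P$, and let $\mu_n\ge N^\eta$ for some $\eta>0$ and all large $n$. Then the readings of $\Psi$ and $\Pi$ on $K$ have mutually contiguous laws. So do the readings of any two such processes whose functions $\lambda^2g$ agree in a neighbourhood of $K$.*

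Section 5.2 again supplies an open set $\mathcal G_m$ of full measure. It is now invariant under the orthogonal group $O(d)$.

**Theorem 3.2.** *Let $\mu_n\le N^{-\eta}$ for some $\eta>0$ and all large $n$. Let $m\ge\max\{5,d+2\}$ be so large that*
$$
(1+\eta)\binom{m-d}2>\binom m2-1. \tag{3.2}
$$
*Suppose that $F$ is continuous and $O(d)$-invariant, with compact support in*
$$
\{u\in\mathcal G_m:\ r_1<\|u_j-u_i\|<r_2\text{ for all }i\ne j\}.
$$
*Then there are statistics $T_n$, based on the reading of $\hat g_n$ on $K$, which satisfy (2.3) for every ergodic $\Psi$ obeying Condition $\mathcal P$.*

**Corollary 3.1.** *Let $\Psi$ and $\Psi'$ be ergodic, motion-invariant and satisfy Condition $\mathcal P^*$. Suppose that $\Psi'$ has neither the law of $\Psi$ nor that of its mirror image, and let $b_n=n^{-\kappa}$.*

*Case (i): If $0<\kappa<d$, and both processes satisfy Condition $\beta$ and have the same function $\lambda^2g$, then there is no interval $[r_1,r_2]$ on which the readings of $\hat g_n$ separate them.*

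*Case (ii): If $\kappa>d$, the readings of $\hat g_n$ on $[r_1,r_2]$ separate them whenever $r_1$ is small enough and $r_2$ is large enough.*

**Remark 3.** The exception for mirror images is necessary. The window has a mirror symmetry, so $\hat g_n$ has the same law for a process and for its mirror image.

## 4. AN EXPANSION FOR SMOOTH FUNCTIONS OF ABSOLUTELY REGULAR SUMS

Let $\mathcal H$ be a separable real Hilbert space with a fixed orthonormal basis. Tensors are measured in the Hilbert–Schmidt norm, and $\odot$ denotes the symmetrized tensor product. Let $\mathcal D$ be the class of smooth functions $f$ of finitely many coordinates such that
$$
\sup_x\|D^jf(x)\|\le\sqrt{j!}\,\varepsilon^{-j},\qquad j\ge0. \tag{4.1}
$$
This class is closed under averaging over random shifts of the argument.

For every cylinder set $A$, the function $f(x)=\mathbb P(x+\varepsilon B\in A)$ belongs to $\mathcal D$. Indeed, differentiating the Gaussian density gives
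$$
\langle T,D^jf(x)\rangle=\varepsilon^{-j}\,\mathbb E\big[1_A(x+\varepsilon B)\langle T,\mathrm{He}_j(B)\rangle\big],
$$
and the Hermite tensor satisfies $\mathbb E\langle T,\mathrm{He}_j(B)\rangle^2\le j!\,\|T\|^2$.

The next lemma describes the effect of adding one dependent summand, with constants free of the dimension. Expansions along nested dependency neighbourhoods are familiar from Stein's method; see Rinott and Rotar [14].

**Lemma 4.1.** *Let $J\ge1$ and $L=J+1$. Let $\xi,U_1,\dots,U_L,V$ be random elements of $\mathcal H$, and put $U=\sum_lU_l$. Assume that, for some $\sigma\le1$ and $\beta_0\ge0$,*
$$
\mathbb E\Big(\|\xi\|+\sum_l\|U_l\|\Big)^{2L}\le\sigma^{2L},
$$
*and that, for each $l=1,\dots,L$, the absolute regularity coefficient between $(\xi,U_1,\dots,U_{l-1})$ and $(U_{l+1},\dots,U_L,V)$ is at most $\beta_0$. Define symmetric tensors $M_0=1,M_1,\dots,M_J$ recursively by*
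$$
\mathbb E(U+\xi)^{\otimes j}=\sum_{i=0}^j\binom ji M_i\odot\mathbb EU^{\otimes(j-i)}. \tag{4.2}
$$
*Then, for $f\in\mathcal D$ and a constant $c=c(J,\varepsilon)$,*
$$
\Big|\mathbb Ef(V+U+\xi)-\sum_{j=0}^J\frac1{j!}\big\langle M_j,\mathbb ED^jf(V+U)\big\rangle\Big|\le c\big(\sigma^{J+1}+\beta_0^{1/2}\big).
$$

**Proof of Lemma 4.1.** For $0\le\tau\le1$, put
$$
\Delta(\tau)=\mathbb Ef\big(V+\tau(U+\xi)\big)-\sum_{j=0}^J\frac{\tau^j}{j!}\big\langle M_j,\mathbb ED^jf(V+\tau U)\big\rangle .
$$
The recursion gives $\|M_j\|\le c\sigma^j$, so $|\Delta^{(J+1)}(\tau)|\le c\sigma^{J+1}$ by (4.1). By Taylor's formula, it suffices to bound, for $p\le J$, the quantities
$$
\Delta^{(p)}(0)=\mathbb E\Big\langle(U+\xi)^{\otimes p}-\sum_{j=0}^p\binom pjM_j\odot U^{\otimes(p-j)},\ D^pf(V)\Big\rangle \tag{4.3}
$$
by $c\beta_0^{1/2}$.

Replace $U$ by $U(s)=\sum_ls_lU_l$ in both (4.2) and (4.3). Then (4.3) becomes a polynomial $\pi(s)$ of degree less than $L$. Its mixed difference in all $L$ variables vanishes. Hence $\pi(1,\dots,1)$ is a signed sum of the values $\pi(s)$ at those $s\in\{0,1\}^L$ which have a zero coordinate.

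Fix such an $s$, with $s_l=0$. Replace the joint law of the two groups $(\xi,U_1,\dots,U_{l-1})$ and $(U_{l+1},\dots,U_L,V)$ by the product law. The number $\pi(s)$ is formed by sums, tensor products and contractions from boundedly many expectations. Their integrands have $L^2$ norm at most $c$ under both laws. By the Cauchy–Schwarz inequality, the replacement changes each expectation, and hence $\pi(s)$, by at most $c\beta_0^{1/2}$.

Under the product law, $\pi(s)=0$. To see this, split $U(s)=U'+U''$ according to the two groups, and put $M(w)=\sum_j\langle M_j,w^{\otimes j}\rangle/j!$. As an identity of formal power series up to degree $J$, (4.2) reads
$$
\mathbb Ee^{\langle w,U(s)+\xi\rangle}=M(w)\,\mathbb Ee^{\langle w,U(s)\rangle}.
$$
By independence, we may cancel $\mathbb Ee^{\langle w,U''\rangle}$ and then multiply by $e^{\langle w,U''\rangle}$. Comparing terms of degree $p$ shows that the first tensor in (4.3) has conditional mean zero given the second group. Since $V$ belongs to that group, $\pi(s)=0$. $\square$

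**Lemma 4.2.** *For each $n$, let $S_n$, $G_n$ and $B$ be independent, where $S_n$ and $G_n$ take values in $\mathcal H$. Suppose that $G_n$ is centred Gaussian with covariance $Q_n$, and that $\sup_n\|Q_n\|<\infty$. Then $S_n+\varepsilon B$ and $S_n+G_n+\varepsilon B$ have mutually contiguous laws.*

**Proof of Lemma 4.2.** Let $x_i\ge0$ be the eigenvalues of $\varepsilon^{-2}Q_n$. The two Kullback–Leibler divergences between $\varepsilon B$ and $G_n+\varepsilon B$ are
$$
\frac12\sum_i\big(x_i-\ln(1+x_i)\big)\quad\text{and}\quad\frac12\sum_i\Big(\ln(1+x_i)-\frac{x_i}{1+x_i}\Big).
$$
Both are at most $\|Q_n\|^2/(4\varepsilon^4)$, and adding $S_n$ cannot increase them. Now use the inequality $P(A)\ln(1/P'(A))\le\mathrm{KL}(P\|P')+\ln2$. $\square$

## 5. PROOFS OF THE RESULTS OF SECTION 2

We use a notation that also covers Section 3, and abbreviate $b=b_n$ and $\mu=\mu_n$.

| | $\delta$ | $\varphi(v)$ | $a(w)$ | $\Gamma$ | $\gamma$ |
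|---|---|---|---|---|---|
| vector case (2.1) | $d$ | $v$ | $1$ | $\{\pm I\}$ | $2$ |
| distance case (3.1) | $1$ | $\lVert v\rVert$ | $(d\omega_dw^{d-1})^{-1}$ | $O(d)$ | $1$ |

In both cases $\mu=Nb^\delta$, and $a$ and $1/a$ are bounded on $K$. Three geometric facts needed in the distance case are deferred to Section 6. All estimates below are for large $n$; in particular, $\mu\le N$.

### 5.1. Proof of Theorem 2.1

For an unordered pair $e=\{x,y\}$, define $\psi_e\in\mathcal H=L^2(K)$ by
$$
\psi_e(w)=\frac{N^{1/2}a(w)}{\mu}\Big[1_{W_n}(x)k\Big(\frac{\varphi(y-x)-w}b\Big)+1_{W_n}(y)k\Big(\frac{\varphi(x-y)-w}b\Big)\Big].
$$
Then
$$
\sup|\psi_e|\le cN^{-1/2}b^{-\delta},\qquad\|\psi_e\|_{L^1}\le cN^{-1/2},\qquad\|\psi_e\|\le c\mu^{-1/2}, \tag{5.1}
$$
and, uniformly in $x$ and $w\in K$,
$$
\nu_d\{y:\psi_{\{x,y\}}(w)\ne0\}\le cb^\delta. \tag{5.2}
$$

For $z\in\mathbb Z^d$, let $\xi_z$ be the sum of $\psi_e$ over the pairs of $\Psi$ with midpoint in $z+[0,1)^d$. Define $\xi_z'$ in the same way from $\Pi$, taken independent of $\Psi$. The $\xi_z'$ are independent. The contributing pairs lie in $z+E_{s_0}$ for a fixed $s_0\ge1$, and at most $cN$ sites contribute. After multiplication by $N^{1/2}$, the two readings are $\sum_z\xi_z+\varepsilon B$ and $\sum_z\xi'_z+\varepsilon B$.

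Let $\Lambda_j(z)=\mathbb E\sum_e\psi_e^{\otimes j}$, the sum being over the pairs belonging to site $z$. This tensor is the same for $\Psi$ and $\Pi$.

**Lemma 5.1.** *For fixed $j\ge1$, uniformly in the sites,*
$$
\|\Lambda_j(z)\|\le cN^{-1/2}\mu^{-(j-1)/2}, \tag{5.3}
$$
$$
\big\|\mathbb E\,\xi_{z_1}\otimes\dots\otimes\xi_{z_j}-1_{\{z_1=\dots=z_j\}}\Lambda_j(z_1)\big\|\le cN^{-1}\mu^{-(j-2)/2}. \tag{5.4}
$$
*The same holds for the $\xi'_z$.*

**Proof of Lemma 5.1.** Regard the tensors as functions on $K^j$. By (5.1) and Condition $\mathcal P$, both have $L^1$ norm at most $cN^{-j/2}$. By (5.2), the supremum norm of $\Lambda_j$ is at most $c(N^{-1/2}b^{-\delta})^jb^\delta$.

The tensor in (5.4) is the expected sum of $\psi_{e_1}\otimes\dots\otimes\psi_{e_j}$ over tuples of pairs that are not all equal. Split this sum according to the coincidences among the endpoints. Each part is an integral against a bounded product density, with every point confined to a cube of fixed size.

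Choose two different pairs $e,e'$ in the tuple, and bound the other factors by (5.1). Integrate first over a point of $e'$ that is not in $e$, and then over a point of $e$. By (5.2), the supremum norm is at most $c(N^{-1/2}b^{-\delta})^jb^{2\delta}$. For $\Pi$ the same bound holds, because its factorial moment measures are product measures.

Both assertions now follow from $\|T\|^2\le\|T\|_{L^1}\sup|T|$. $\square$

We exchange the summands one at a time, as in Lindeberg's method. Order the contributing sites by $\prec$, and put
$$
t=\mu^{1/(8d)},\qquad J=\max\{3,\lceil8/(3\eta)\rceil\}.
$$
Fix $z$, and write $|\cdot|$ for the maximum norm on $\mathbb Z^d$. We apply Lemma 4.1 with
$$
\xi=\xi_z,\qquad U_l=\sum_{y\prec z,\ (l-1)t<|y-z|\le lt}\xi_y,\qquad V+U=X_z:=\sum_{y\prec z}\xi_y .
$$
By (5.1) and Condition $\mathcal P$, we may take $\sigma=ct^d\mu^{-1/2}=c\mu^{-3/8}$. The two groups belonging to $l$ depend on $\Psi$ inside $z+E_{(l-1)t+s_0}$ and outside $z+E_{lt-s_0}$, respectively. Hence we may take $\beta_0=c\beta_\Psi(t/2)$. Since $N\le\mu^{1/\eta}$, Condition $\beta$ gives
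$$
\sigma^{J+1}+\beta_0^{1/2}\le cN^{-1}\mu^{-1/8}. \tag{5.5}
$$

*The tensors $M_j$.* We have $M_1=\mathbb E\xi_z=\mathbb E\xi'_z$, and (4.2) gives
$$
M_j=\mathbb E\big[(U+\xi_z)^{\otimes j}-U^{\otimes j}\big]-\sum_{0<i<j}\binom jiM_i\odot\mathbb EU^{\otimes(j-i)}. \tag{5.6}
$$
Because $\mu\le N$, the bound (5.4) is at most a constant times the bound (5.3). Lemma 5.1 and induction therefore show that, for $i\ge1$, both $M_i$ and $\mathbb EU^{\otimes i}$ have norm at most $ct^{di}N^{-1/2}\mu^{-(i-1)/2}$.

The first term in (5.6) is a sum over at most $ct^{dj}$ tuples of sites containing $z$. The only constant tuple among them is $(z,\dots,z)$. Thus $\|M_j-\Lambda_j(z)\|\le ct^{dj}N^{-1}\mu^{-(j-2)/2}$. Using (5.4) for $\xi_z'$, we obtain
$$
\|M_j-\mathbb E(\xi_z')^{\otimes j}\|\le cN^{-1}\mu^{1-3j/8}\le cN^{-1}\mu^{-1/8},\qquad3\le j\le J. \tag{5.7}
$$

For $j=2$ the discrepancy is
$$
C_z:=M_2-\mathbb E(\xi_z')^{\otimes2}=\mathbb E\xi_z^{\otimes2}-\mathbb E(\xi'_z)^{\otimes2}+\operatorname{Cov}(\xi_z,U)+\operatorname{Cov}(U,\xi_z).
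$$
For $y\ne z$, the proof of Lemma 5.1 bounds both the supremum norm and the $L^1$ norm of $\operatorname{Cov}(\xi_z,\xi_y)$ by $c/N$. When $|y-z|$ is large, compare the joint law of $\xi_z,\xi_y$ with the product law. By (5.1) and the Cauchy–Schwarz inequality, this improves the $L^1$ bound to $cN^{-1}\beta_\Psi(|y-z|/2)^{1/2}$. The Hilbert–Schmidt norm is then at most $cN^{-1}\beta_\Psi(|y-z|/2)^{1/4}$. Summing over $y$ and using (5.4), we get
$$
\|C_z\|\le c/N. \tag{5.8}
$$

*Cancelling the second-order term.* The bounds (5.8) add up to a constant, so this term cannot be neglected. The operator $C_z$ is symmetric. It is of trace class, being a combination of first and second moments of square-integrable random elements. Write $C_z=C_z^+-C_z^-$ for its decomposition into positive and negative parts. Let $G_z$ and $G_z'$ be centred Gaussian elements with covariances $C_z^-$ and $C_z^+$, independent of each other and of everything else.

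For $f\in\mathcal D$ and a centred Gaussian $G$ with covariance $C$, the heat equation gives
$$
\mathbb Ef(x+G)=f(x)+\tfrac12\langle C,D^2f(x)\rangle+\tfrac14\int_0^1(1-s)\,\mathbb E\big\langle C\otimes C,D^4f(x+\sqrt s\,G)\big\rangle\,ds .
$$
Together with (5.8) and $\mathbb E\|\xi_z\|\le c\mu^{-1/2}$, this yields
$$
\mathbb Ef(X_z+\xi_z+G_z)=\mathbb Ef(X_z+\xi_z)+\tfrac12\langle C_z^-,\mathbb ED^2f(X_z)\rangle+O(N^{-1}\mu^{-1/2}).
$$
The same formula holds with $\xi_z',G_z',C_z^+$.

Expand $\mathbb Ef(X_z+\xi_z)$ by Lemma 4.1. Expand $\mathbb Ef(X_z+\xi_z')$ by Taylor's formula and independence, with remainder $O(\mu^{-(J+1)/2})$. The terms of orders zero and one agree. Those of order two agree as well, since $M_2+C_z^-=\mathbb E(\xi_z')^{\otimes2}+C_z^+$. By (5.5) and (5.7),
$$
\sup_{f\in\mathcal D}\big|\mathbb Ef(X_z+\xi_z+G_z)-\mathbb Ef(X_z+\xi_z'+G_z')\big|\le cN^{-1}\mu^{-1/8}. \tag{5.9}
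$$

In the exchange at $z$, the remaining summands $\sum_{y\prec z}G_y+\sum_{y\succ z}(\xi'_y+G'_y)$ are independent of the variables in (5.9). They can therefore be absorbed into $f$. Summing over $z$, and recalling that cylinder sets determine the total variation distance, we find
$$
d_{TV}\Big(\sum_z(\xi_z+G_z)+\varepsilon B,\ \sum_z(\xi'_z+G'_z)+\varepsilon B\Big)\le c\mu^{-1/8}\longrightarrow0 .
$$
By (5.8), the covariances $\sum_zC_z^\pm$ have bounded Hilbert–Schmidt norms. Lemma 4.2 removes the Gaussian terms on both sides, and transitivity of contiguity proves the first assertion.

For large $n$, the law of the reading of $\Pi$ depends only on $\lambda\varrho^{(2)}$ near $K$. This proves the second assertion. $\square$

### 5.2. False configurations

To prove Theorem 2.2 we shall look for configurations all of whose pair values appear in the curve. These values might come from unrelated parts of the window. We first show that this is rare.

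Let $\mathcal E$ be the set of pairs $ij$ with $1\le i<j\le m$. Put $\ell(u)=(\varphi(u_j-u_i))_{ij\in\mathcal E}$. We measure such vectors by the largest norm of an entry.

A *pattern* is a simple graph $H$ without isolated vertices whose edges are oriented and labelled bijectively by $\mathcal E$. Up to isomorphism there are finitely many patterns. For a placement $p$ of the vertices in $\mathbb R^d$, let
$$
\ell_H(p)=\big(\varphi(p_{\mathrm{head}(e)}-p_{\mathrm{tail}(e)})\big)_{e\in\mathcal E}.
$$
The map $\ell$ belongs to the complete graph $H_0$ with $ij$ oriented from $i$ to $j$. Call $H$ *faithful* if it equals $H_0$ up to the names of the vertices and up to a permitted reversal. In the vector case we permit reversal of all edges at once, and in the distance case reversal of any edges.

Let $\ell_H^*=\ell_H$ in the vector case, and let $\ell_H^*$ consist of the squared entries of $\ell_H$ in the distance case. Define $\ell^*$ likewise. These are polynomial maps. Write $V_H$ for the complex Zariski closure of the image of $\ell_H^*$. For $A\subset\mathcal E$, the restrictions to the entries in $A$ are denoted by $\ell^*_{H,A}$ and $\ell_A^*$. Let $\delta\,r(A)$ be the maximal rank of the differential of $\ell_A^*$.

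We need three facts.

* **(R1)** The function $r$ is the rank function of a matroid without loops, and is invariant under permutations of $1,\dots,m$.
* **(R2)** For compact $\mathcal C$, the set $\ell(\mathcal C)$ is covered by $cb^{-\delta r(\mathcal E)}$ balls of radius $b$ centred in $\ell(\mathcal C)$.
* **(R3)** A connected pattern with $V_H=V_{H_0}$ is faithful.

In the vector case, $r$ is the rank function of the cycle matroid and $r(\mathcal E)=m-1$. This gives (R1) and (R2).

For (R3), comparison of dimensions shows that $H$ has $m$ vertices, so it is complete. Three edge vectors satisfy an identical linear relation exactly when the edges form a triangle. The labelling therefore preserves triangles, and hence adjacency of edges. For $m\ge5$ it preserves vertex stars, since these are the sets of $m-1$ pairwise adjacent edges. Thus it is induced by a bijection of the vertices. Finally, the relation of a triangle is unique up to a factor, so either all or none of its edges are reversed. The same then holds for the whole graph.

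The next lemma uses an uncrossing argument from the theory of principal partitions; see [11].

**Lemma 5.2.** *Let $m\ge5$ and $\theta=(|\mathcal E|-r(\mathcal E))/(|\mathcal E|-1)$. Every partition of $\mathcal E$ into non-empty sets $\mathcal E_1,\dots,\mathcal E_s$ satisfies*
$$
\sum_{i=1}^s r(\mathcal E_i)-r(\mathcal E)\ge\theta(s-1).
$$

**Proof of Lemma 5.2.** Let $\tau$ be the minimum of $(r(A)-1)/(|A|-1)$ over $|A|\ge2$. The function $h(A)=r(A)-1-\tau(|A|-1)$ is submodular, and non-negative on non-empty sets. Choose a largest set $A$ with $h(A)=0$; then $|A|\ge2$.

If an image $A'$ of $A$ under a vertex permutation meets $A$, then
$$
h(A\cup A')\le h(A)+h(A')-h(A\cap A')\le0,
$$
so $A'=A$. For $m\ge5$ the symmetric group acts primitively on pairs. Hence $A=\mathcal E$ and $\tau=1-\theta$. Summing the inequalities $h(\mathcal E_i)\ge0$ proves the lemma. $\square$

In the vector case $\theta=(m-1)/(m+1)$, so the assumption $m>1+2/\eta$ means that
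$$
(1+\eta)\theta>1. \tag{5.10}
$$

We define $\mathcal G_m$ as the set of configurations $u$ with the following properties.

* **(G1)** The values $\varphi(u_j-u_i)$, $i\ne j$, are non-zero, and values belonging to different unordered pairs are different.
* **(G2)** $\ell^*(u)\notin V_H$ for every pattern $H$ with $V_{H_0}\not\subset V_H$.
* **(G3)** For every pattern $H$ and every non-empty $A$ with $r(A)=|A|$, the vector $\ell_A^*(u)$ is outside the closure of the set of critical values of $\ell^*_{H,A}$.

Here a point is critical if the differential is not onto. The set $\mathcal G_m$ is open. It is $\Gamma$-invariant, since the excluded sets are linear in the vector case and depend only on distances in the distance case.

Conditions (G1) and (G2) exclude proper algebraic sets. In (G3), the critical values form a semialgebraic set, which is null by Sard's theorem. Its closure therefore lies in a proper algebraic set. The image of $\ell_A^*$ has interior points, so the preimage of this algebraic set is again proper. Hence $\mathcal G_m$ has full measure.

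A *copy* of $H$ is an injective placement of its vertices on points of $\Psi$, with the tail of every edge in $W_n$.

**Proposition 5.1.** *Assume Condition $\mathcal P$, $\mu\le N^{-\eta}$ and (5.10). Let $\mathcal C\subset\mathcal G_m$ be compact, and let $c_0>0$. If $H$ is not faithful, the expected number of copies $p$ with $\operatorname{dist}(\ell_H(p),\ell(\mathcal C))\le c_0b$ is $o(N)$.*

**Proof of Proposition 5.1.** Let $H$ have $s$ components, and choose the tail of an edge as a root in each. The positions of the other vertices relative to their roots lie in a fixed compact set. By Condition $\mathcal P$, the expectation is at most $cN^s$ times the volume of the relative positions satisfying the constraint.

Suppose first that $s=1$. As $b\downarrow0$, this volume decreases to that of $\{p:\ell_H(p)\in\ell(\mathcal C)\}$. If $V_{H_0}\not\subset V_H$, the latter set is empty by (G2). Otherwise (R3) gives $V_H\not\subset V_{H_0}$, and the set lies in the proper algebraic set $\{p:\ell_H^*(p)\in V_{H_0}\}$. In both cases the expectation is $o(N)$.

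Now let $s\ge2$, and let $\mathcal E_1,\dots,\mathcal E_s$ be the labels in the components. Choose $A_i\subset\mathcal E_i$ with $|A_i|=r(A_i)=r(\mathcal E_i)$. Cover $\ell(\mathcal C)$ as in (R2). For one of the centres $\ell(u)$, the relative positions in each component must satisfy
$$
|\ell^*_{H,A_i}(p)-\ell^*_{A_i}(u)|\le cb. \tag{5.11}
$$

By (G3), a fixed compact neighbourhood of $\ell^*_{A_i}(\mathcal C)$ contains no critical value of $\ell^*_{H,A_i}$. Its preimage in our compact set of relative positions is covered by finitely many charts in which this map is a coordinate projection. Thus (5.11) defines a set of volume at most $cb^{\delta r(\mathcal E_i)}$, uniformly in $u\in\mathcal C$.

By Lemma 5.2 and $b^\delta\le N^{-1-\eta}$, the expectation is at most
$$
cN^s\,b^{\delta(\sum_ir(\mathcal E_i)-r(\mathcal E))}\le cN\big(N^{1-(1+\eta)\theta}\big)^{s-1}=o(N).\qquad\square
$$

### 5.3. Proof of Theorem 2.2

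Choose a compact $\Gamma$-invariant neighbourhood $\mathcal C\subset\mathcal G_m$ of the support of $F$ such that
$$
K'=\{\varphi(u_j-u_i):u\in\mathcal C,\ i\ne j\}\subset\operatorname{int}K .
$$
By (G1), the compact set $K'$ does not contain zero. The *values* of a pair $\{x,y\}$ are $\varphi(y-x)$ and $\varphi(x-y)$.

*Step 1: detecting pairs.* The function $k^*(v)=\int k(y)k(y+v)\,dy$ is continuous and vanishes outside $b(o,2R)$, and $k^*(o)>0$. Choose $h\in(0,\delta^{-1/2}]$ such that $k^*(v)>\frac34k^*(o)$ for $\|v\|\le h\sqrt\delta$. At each point $w$ of the grid $hb\,\mathbb Z^\delta$ within distance $b$ of $K'$, compute
$$
Z(w)=N\int_K k\Big(\frac{w-v}b\Big)\frac{Y_n^K(dv)}{a(v)}
=\sum_{x,y\in\Psi}^{\ne}1_{W_n}(x)\,k^*\Big(\frac{\varphi(y-x)-w}b\Big)+\zeta(w).
$$
Here $\zeta(w)$ is centred Gaussian with variance at most $c\mu$. The number of grid points is at most $cN/\mu\le c\mu^{-1-1/\eta}$. With probability tending to one, therefore, $|\zeta(w)|\le\frac14k^*(o)$ at all of them. We work on this event.

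Let $\mathcal S_n$ be the union of the balls of radius $b$ about the grid points with $Z(w)>\frac12k^*(o)$. Put $c_0=2R+1$. Then:

* **(S1)** Every point of $\mathcal S_n$ is within $c_0b$ of some $\varphi(y-x)$ with distinct $x,y\in\Psi$ and $x\in W_n$.
* **(S2)** Such a value, if it lies in $K'$, belongs to $\mathcal S_n$ provided that no other unordered pair meeting $W_n$ has a value within $c_0b$ of it.

*Step 2: the statistic.* Call $u\in\mathcal C$ *admissible* if all entries of $\ell(u)$ lie in $\mathcal S_n$. Select a maximal family $\mathcal U_n$ of admissible configurations whose vectors $\ell(u)$ are more than $2c_0b$ apart. The set $\mathcal S_n$ has only finitely many possible values, so the selection can be made measurably. Define
$$
T_n=\frac1{\gamma N}\sum_{u\in\mathcal U_n}F(u).
$$

*Step 3: true tuples are selected.* A *true tuple* is a tuple $x=(x_1,\dots,x_m)$ of distinct points of $\Psi$ which meets $W_n$ and whose shape $u(x)=(x_2-x_1,\dots,x_m-x_1)$ lies in $\mathcal C$. We assign $\gamma$ vectors to it: $\pm\ell(u(x))$ in the vector case, and $\ell(u(x))$ in the distance case.

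Call a true tuple *regular* if it lies in $W_n$ and, for each of its pairs, no other pair meeting $W_n$ has a value within $3c_0b$ of a value of that pair. Boundary tuples have expected number $O(n^{d-1})$. Two pairs of the same tuple cannot interfere, by (G1) and compactness. An interfering pair sharing one point with the tuple contributes $O(Nb^\delta)$ in expectation, and a disjoint one contributes $O(N^2b^\delta)=O(N\mu)$. Thus the expected number of irregular true tuples is $o(N)$.

By (S2), each vector of a regular tuple equals $\ell(u')$ for an admissible $u'$. By maximality, it is within $2c_0b$ of $\ell(u)$ for some $u\in\mathcal U_n$. The pairs supplied by (S1) for the entries of $\ell(u)$ must then be the tuple's own pairs, with the matching orientation in the vector case. So the distance is in fact at most $c_0b$, and the separation of $\mathcal U_n$ makes $u$ unique.

This assignment is injective. Indeed, if vectors of regular tuples $x,x'$ are within $2c_0b$, then $\{x_i,x_j\}=\{x_i',x_j'\}$ for all $i<j$. Hence $x=x'$, and in the vector case the signs agree by (G1).

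*Step 4: few other configurations are selected.* Let $u\in\mathcal U_n$. The pairs supplied by (S1) are distinct by (G1). They form a copy $p$ of some pattern $H$, with $|\ell_H(p)-\ell(u)|\le c_0b$. Different members of $\mathcal U_n$ give different vectors $\ell_H(p)$. By Proposition 5.1, only $o_{\mathbb P}(N)$ members give an unfaithful pattern.

Suppose that $H$ is faithful and $F(u)\ne0$. The map $\ell$ is continuous and proper, and determines a configuration up to $\Gamma$. Since $\mathcal C$ is an invariant neighbourhood of the support of $F$, it follows that $\ell_H(p)$ is a vector of a true tuple. Only $o_{\mathbb P}(N)$ such vectors belong to irregular tuples. All remaining $u$ were obtained in Step 3.

On $\mathcal C$, the function $F$ is a uniformly continuous function of $\ell(u)$, and the number of true tuples is $O_{\mathbb P}(N)$. Therefore
$$
T_n=\frac1N\sum_{x_1,\dots,x_m\in\Psi}^{\ne}1_{W_n}(x_1)F(u(x))+o_{\mathbb P}(1).
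$$
The spatial ergodic theorem [13] gives (2.3). $\square$

### 5.4. Proofs of Corollaries 2.1 and 2.2

If the limits (2.3) differ for some permitted $m$, $K$ and $F$, then $T_n$ separates the two processes, on $K$ and on every larger set. Suppose that all these limits agree.

Let $P$ be the law of $\Psi$, let $P^-$ be the law of $-\Psi$, and put $\bar P=(P+P^-)/2$. Define $P'$ and $\bar P'$ likewise. The function $\lambda\varrho^{(m)}$ of $\bar P$ is the $\Gamma$-average of that of $P$. Since $\mathcal G_m$ is open, invariant and of full measure, the factorial moment measures of $\bar P$ and $\bar P'$ agree for all large $m$.

Let $0\le j<m$, and let $A\subset(\mathbb R^d)^j$ be a bounded Borel set. Write $\Psi^{(j)}(A)$ for the number of $j$-tuples of distinct points in $A$. For large $s$,
$$
\alpha^{(m)}(A\times E_s^{m-j})=\mathbb E\Big[\Psi^{(j)}(A)\prod_{i=j}^{m-1}\big(\Psi(E_s)-i\big)\Big].
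$$
Divide by $\nu_d(E_s)^{m-j}$ and let $s\to\infty$. All moments are finite, so the ergodic theorem holds in every $L^p$ with $p<\infty$, and the limit is $\lambda^{m-j}\alpha^{(j)}(A)$. The same applies to $P^-$, and hence to $\bar P$. The case $j=0$ shows that the two intensities agree. The other cases then show that all factorial moment measures of $\bar P$ and $\bar P'$ agree.

Under Condition $\mathcal P^*$, counts in bounded sets have a finite exponential moment. Their joint laws are thus determined by their moments, and $\bar P=\bar P'$. Distinct ergodic laws are mutually singular, so $P'$ equals $P$ or $P^-$. This proves Corollary 2.1.

For $b_n=n^{-\kappa}$ we have $\mu_n=N^{1-\kappa}$. Corollary 2.2 therefore follows from Theorem 2.1 and Corollary 2.1. $\square$

## 6. PROOFS OF THE RESULTS OF SECTION 3

### 6.1. Proof of Theorem 3.1

Section 5.1 applies with $\delta=1$. The estimates (5.1) hold because $r_1>0$. In (5.2), the point $y$ is confined to a spherical shell of bounded radius and thickness $2Rb$, whose volume is at most $cb$. For large $n$, the law of the reading of $\Pi$ depends only on $\lambda^2g$ near $K$. $\square$

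### 6.2. Proof of Theorem 3.2

It remains to verify (R1)–(R3) and (5.10) in the distance case.

The differential of $\ell^*$ is twice the rigidity matrix of the complete graph, with the columns of one vertex removed. By translation invariance, this removal does not change the rank of any set of rows. Thus $r$ is the rank function of the generic $d$-dimensional rigidity matroid, which gives (R1). Moreover,
$$
r(\mathcal E)=dm-\binom{d+1}2;
$$
see [5, Section 2.2]. Hence $|\mathcal E|-r(\mathcal E)=\binom{m-d}2$, and (3.2) is exactly (5.10).

After an orthogonal transformation, we may assume that $u_j$ lies in the span of the first $j-1$ coordinate vectors for $2\le j\le d$. This leaves $d(m-1)-\binom d2=r(\mathcal E)$ free coordinates. Since $\ell$ is Lipschitz, (R2) follows.

For (R3) we use the following result of Garamvölgyi, Gortler and Jordán [5, Theorems 2.19 and 3.6]. The *measurement variety* of a graph is the Zariski closure of the set of its vectors of squared edge lengths over placements in $\mathbb C^d$.

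*Let $d\ge2$, and let $G$ be a graph on at least $d+2$ vertices which is generically globally rigid in $\mathbb R^d$. Let $H$ be a simple graph without isolated vertices. If a bijection between the edges of $G$ and $H$ identifies their measurement varieties, then it is induced by a graph isomorphism.*

Real placements are Zariski dense among complex ones, so the measurement variety of a pattern $H$ is $V_H$. The complete graph is globally rigid, because all its labelled distances determine a configuration up to congruence. This proves (R3). Sections 5.2 and 5.3 now give the theorem. $\square$

### 6.3. Proof of Corollary 3.1

Here $\mu_n=N^{1-\kappa/d}$, so Case (i) follows from Theorem 3.1.

In Case (ii), inequality (3.2) holds for all large $m$. Let $P^-$ now denote the law of a mirror image of $\Psi$. Since $P$ is invariant under rotations, its $O(d)$-average is $(P+P^-)/2$. The argument of Section 5.4, with Theorem 3.2 in place of Theorem 2.2, completes the proof. $\square$

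## References

[1] Baddeley, A. J. and Silverman, B. W. (1984). A cautionary example on the use of second-order methods for analyzing point patterns. *Biometrics* **40**, 1089–1093.

[2] Boutin, M. and Kemper, G. (2004). On reconstructing $n$-point configurations from the distribution of distances or areas. *Adv. Appl. Math.* **32**, 709–735.

[3] Daley, D. J. and Vere-Jones, D. (2003, 2008). *An Introduction to the Theory of Point Processes*, Vols. I and II, 2nd ed. Springer, New York.

[4] Edidin, D. and Suresh, A. (2026). Euclidean distance geometry and the orthogonal beltway problem. arXiv:2604.26030.

[5] Garamvölgyi, D., Gortler, S. J. and Jordán, T. (2022). Globally rigid graphs are fully reconstructible. *Forum Math. Sigma* **10**, e51. Numbering as in arXiv:2105.04363.

[6] Gortler, S. J., Theran, L. and Thurston, D. P. (2019). Generic unlabeled global rigidity. *Forum Math. Sigma* **7**, e21.

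[7] Heinrich, L. and Klein, S. (2014). Central limit theorems for empirical product densities of stationary point processes. *Stat. Inference Stoch. Process.* **17**, 121–138.

[8] Heinrich, L. and Liebscher, E. (1997). Strong convergence of kernel estimators for product densities of absolutely regular point processes. *J. Nonparametr. Statist.* **8**, 65–96.

[9] Jiao, Y., Stillinger, F. H. and Torquato, S. (2009). Geometrical ambiguity of pair statistics. I. Point configurations. arXiv:0908.1366.

[10] Mastrilli, G. (2025). Minimax estimation of the structure factor of spatial point processes. arXiv:2511.14551.

[11] Narayanan, H. (1991). The principal lattice of partitions of a submodular function. *Linear Algebra Appl.* **144**, 179–216.

[12] Neumann, M. H. (1998). Strong approximation of density estimators from weakly dependent observations by density estimators from independent observations. *Ann. Statist.* **26**, 2014–2048.

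[13] Nguyen, X. X. and Zessin, H. (1979). Ergodic theorems for spatial processes. *Z. Wahrsch. Verw. Gebiete* **48**, 133–158.

[14] Rinott, Y. and Rotar, V. (2003). On Edgeworth expansions for dependency-neighborhoods chain structures and Stein's method. *Probab. Theory Related Fields* **126**, 528–570.

[15] Soshnikov, A. (2000). Determinantal random point fields. *Russian Math. Surveys* **55**, 923–975.
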